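\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage[textwidth=460pt]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\e}{\varepsilon}
\newcommand{\val}{\mathcal{H}}
\newcommand{\hh}{\tilde h}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title[Trade-off Invariance for min-max problems]{Trade-off Invariance Principle for min-max problems of regularized functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}

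\begin{document}

\begin{abstract}
We study functionals $H_\alpha=F+\alpha G$. Fornasier, Klemenc and Scagliotti proved that, outside a countable set of parameters, $G$ has the same limit along all minimizing sequences of $H_\alpha$, provided that $H_\alpha$ is bounded below. We show that this is the degree-zero case of a principle that also covers mountain passes and homological linkings of every degree. Outside a single countable set of parameters, each energy level $c$ determines a value $G_\alpha(c)$ with the following property: every tame minimizing sequence of every such problem of level $c$ contains almost maximal points along which $G$ tends to $G_\alpha(c)$. Tameness is a homological finiteness condition. It is automatic in degree zero and under usual compactness assumptions, and it cannot be dropped. The exceptional set remains countable although min-max values can be non-differentiable at uncountably many parameters. With two regularizers the statement can fail on an open set, while a convexified version survives. Finally, we deduce invariance for local minimizers and for saddle points without a {\L}ojasiewicz inequality, and we obtain Palais--Smale sequences with a prescribed limit of $G$.
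\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Many variational problems involve a family of functionals
\begin{equation}\label{eq:H}
H_\alpha(u)\coloneqq F(u)+\alpha G(u),
\end{equation}
where $F,G\colon U\to\R$ and $\alpha\in\R$. Two solutions with the same energy may divide it differently between the two terms. For global minimization this is rare. The Trade-off Invariance Principle of Fornasier, Klemenc and Scagliotti \cite[Theorem~1.2]{FKS} states that, for all but countably many $\alpha$ with $\inf_UH_\alpha>-\infty$, the functional $G$ has one and the same limit in $[-\infty,+\infty]$ along all minimizing sequences. Its proof rests on the monotonicity of the trade-off with respect to $\alpha$, which is lost for saddle points. In this paper we show that the Principle nevertheless extends to min-max problems, that the exceptional set stays countable, and that the trade-off depends only on the energy level, not on the problem that produced it.

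We work in either of two settings, where $k$ denotes the degree of the problem:
\begin{itemize}
\item[(A)] $U$ is any nonempty set, with the discrete topology, $F,G$ are arbitrary, and $k=0$;
\item[(B)] $U$ is a retract of an open subset of a separable normed space, $F,G$ are continuous, and $k\geq0$ is arbitrary.
\end{itemize}
Setting (B) includes separable Banach spaces and finite-dimensional manifolds. To allow for local problems, we fix a countable family $\mathcal N$ of open subsets of $U$, with $U\in\mathcal N$.

We use singular chains with coefficients in a fixed finite field $\KK$, and we write $\hh_k$ for reduced homology. Thus the group of $(-1)$-chains is $\KK$, and every point has boundary $1$. The support of a chain $\sigma$ is the compact set $|\sigma|$, which is empty in degree $-1$. We put $H_\alpha[\sigma]\coloneqq\max_{|\sigma|}H_\alpha$, with $\max\emptyset=-\infty$.

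\begin{defn}\label{def:class}
A \emph{class} of degree $k$ in $N\in\mathcal N$ is a coset $\Gamma=\sigma_0+Z$ in the group of $k$-chains of $N$. Here $Z$ is the group of $k$-cycles of $N$; if $\hh_k(N)$ is finite, $Z$ may also be the group of $k$-boundaries. All elements of $\Gamma$ have the same boundary $\partial\Gamma$. The \emph{value function} of $\Gamma$ is
\[
\val_\Gamma(\alpha)\coloneqq\inf_{\sigma\in\Gamma}H_\alpha[\sigma].
\]
We say that $\Gamma$ is \emph{active at $\alpha$ with level $c$} if $c=\val_\Gamma(\alpha)>H_\alpha[\partial\Gamma]$. In this case, $(\sigma_i)\subset\Gamma$ is a \emph{minimizing sequence of level $c$} if $H_\alpha[\sigma_i]\to c$.
\end{defn}

For $k=0$, the class of all chains with boundary $1$ contains the points of $N$, and its value is $\inf_NH_\alpha$. For $k=1$, the class of all chains with boundary $v_1-v_0$ contains the paths from $v_0$ to $v_1$. Its value is the mountain pass level, because the support of each of these chains contains such a path. Higher degrees give homological linkings and, on compact manifolds, the min-max values of homology classes. There are in general uncountably many classes.

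Our first result concerns the value functions. We use the Dini derivatives
\[
D^+f(\alpha)\coloneqq\limsup_{t\searrow0}\frac{f(\alpha+t)-f(\alpha)}t,\qquad
D_-f(\alpha)\coloneqq\liminf_{t\searrow0}\frac{f(\alpha)-f(\alpha-t)}t .
\]

\begin{theorem}[Min-max Invariance Principle I]\label{thm:I}
There are a countable set $E\subset\R$ and, for each $\alpha\notin E$, a function $G_\alpha\colon\R\to[-\infty,+\infty]$ such that
\begin{equation}\label{eq:I}
D_-\val_\Gamma(\alpha)\leq G_\alpha(c)\leq D^+\val_\Gamma(\alpha)
\end{equation}
for every $c\in\R$ and every class $\Gamma$ that is active at $\alpha$ with level $c$. For almost every $\alpha$, the function $G_\alpha$ takes only finite values.
\end{theorem}

In particular, $G_\alpha(c)=\val_\Gamma'(\alpha)$ whenever this derivative exists.

\begin{remark}\label{rem:lipschitz}
The derivative may fail to exist at uncountably many points. Let $f\colon\R\to[-1,1]$ be $1$-Lipschitz, and consider $H_\alpha(x,p)=f(x)+p(\alpha-x)$ on $\R^2$ for $\alpha\in[0,1]$. Every path from $(-3,-2)$ to $(3,2)$ meets the line $\{x=\alpha\}$, where $H_\alpha=f(\alpha)$. The polygonal path through $(\alpha,-2)$ and $(\alpha,2)$ never exceeds this value, and $H_\alpha\leq-3$ at the endpoints. Hence the class is active and its value function on $[0,1]$ is $f$. We may take for $f$ the truncated distance from the middle-thirds Cantor set, which is differentiable at no point of that set.
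\end{remark}

For global minimizers, the link between the trade-off and the derivative of the concave value function is known from Inverse Problems \cite{IJT,TLY}. It was extended to minimizing sequences in \cite{FKS}, and the Principle was recently transferred to weighted scalarizations in \cite{KS}. These results concern degree zero. For mountain passes, the closest tool is the monotonicity trick of Struwe \cite{Str}, in the abstract forms of Jeanjean \cite{J} and Jeanjean--Toland \cite{JT}. For almost every parameter, it gives a one-sided bound for $G$ near the top of a specially chosen sequence of paths. For smooth generating functions in finite dimension, the graph selector theorem of Chaperon and Sikorav (see \cite{PPS}) uses Sard's theorem to identify, almost everywhere, the derivative of a min-max value with the parameter derivative at a critical point.

Our main result identifies the exact trade-off along arbitrary minimizing sequences, with countably many exceptions and without smoothness. It requires a finiteness property, which is a variant of q-tameness in persistent homology (see \cite{BMS}). For $N\in\mathcal N$ we set
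\[
N_\alpha(a,M)\coloneqq\{u\in N: H_\alpha(u)<a,\ |G(u)|<M\}.
\]

\begin{defn}\label{def:tame}
Let $(\sigma_i)$ be a minimizing sequence of level $c$ for a class of degree $k$ in $N$, and let $W\coloneqq\bigcup_i|\sigma_i|$. The sequence is \emph{tame} if, for all $a<c$ and $M>0$, there are $b\in[a,c)$ and $L\geq M$ such that the map
$\hh_{k-1}(W\cap N_\alpha(a,M))\to\hh_{k-1}(N_\alpha(b,L))$
induced by the inclusion has finite image.
\end{defn}

\begin{theorem}[Min-max Invariance Principle II]\label{thm:II}
Let $E$ and $G_\alpha$ be as in Theorem~\ref{thm:I}, and let $\alpha\notin E$. For every class that is active at $\alpha$, with level $c$, and for every tame minimizing sequence $(\sigma_i)$ of this class, there are points $u_i\in|\sigma_i|$ such that
\[
H_\alpha(u_i)\to c\qquad\text{and}\qquad G(u_i)\to G_\alpha(c).
\]
\end{theorem}

We assume neither that $H_\alpha$ is bounded below nor that $G$ is bounded along the sequence.

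\begin{remark}
In degree zero every minimizing sequence is tame. If we take setting (A) and let the $\sigma_i$ be points, Theorem~\ref{thm:II} becomes \cite[Theorem~1.2]{FKS}. The value $+\infty$, which is allowed there, is handled for $\alpha>0$ by restricting to $\{F+G<+\infty\}$. In particular, $E$ can be infinite \cite[Remark~1]{FKS}. In setting (B), constant sequences are always tame, and on a compact manifold $N=U$ all minimizing sequences are tame (Proposition~\ref{prop:tame}).
\end{remark}

\begin{remark}
Without tameness, the conclusion can fail on a whole interval of parameters (Proposition~\ref{prop:wild}). Moreover, it cannot hold for \emph{all} choices of almost maximal points: on the top of the optimal path of Remark~\ref{rem:lipschitz}, $G$ takes every value in $[-2,2]$.
\end{remark}

In a standard framework for subcritical problems, tameness is automatic and the points can be replaced by a Palais--Smale sequence.

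\begin{corollary}\label{cor:PS}
Let $U$ be a separable reflexive Banach space and $F,G\in C^1(U)$. Assume that $G$ is uniformly continuous on bounded sets, and that all the sets $\{F<a,\ |G|<M\}$ are bounded. Let $\alpha\notin E$ be such that $H_\alpha$ is the sum of a continuous convex functional and a sequentially weakly continuous one. Let $\Gamma$ be a class in $U$, active at $\alpha$ with level $c$, and suppose that $G_\alpha(c)$ is finite. Then, for \emph{every} minimizing sequence $(\sigma_i)$ of $\Gamma$, there is a bounded sequence $(v_i)\subset U$ with
\[
\dist(v_i,|\sigma_i|)\to0,\qquad H_\alpha(v_i)\to c,\qquad\nabla H_\alpha(v_i)\to0,\qquad G(v_i)\to G_\alpha(c).
\]
\end{corollary}

We prove Theorem~\ref{thm:I} in Section~\ref{sec:I} and Theorem~\ref{thm:II} in Section~\ref{sec:II}. Section~\ref{sec:multi} deals with several regularizers. In Section~\ref{sec:crit} we treat local minimizers and critical points. Section~\ref{sec:appl} contains the proof of Corollary~\ref{cor:PS} and an application to an elliptic equation.

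\section{Derivation of Theorem~\ref{thm:I}}\label{sec:I}

We first reduce the problem to countably many value functions, and then compare these in pairs. We begin with a standard topological fact.

\begin{lemma}\label{lem:top}
A finite union of convex open subsets of a normed space has finite homology groups. Moreover, in settings \textup{(A)} and \textup{(B)}, if $V\subset U$ is open and $K\subset V$ is compact, then $\hh_{k-1}(V)$ is countable and the map $\hh_{k-1}(K)\to\hh_{k-1}(V)$ has finite image.
\end{lemma}

\begin{proof}
The first claim follows from the Mayer--Vietoris sequence, by induction on the number of sets. The second is trivial for $k=0$, since $\hh_{-1}$ is $0$ or $\KK$. In setting (B), let $r$ be the retraction onto $U$. By separability, the open set $r^{-1}(V)$ is the union of an increasing sequence of sets $W_n$, each a finite union of open balls. Every compact $K\subset V$ lies in some $W_n$, and the inclusion $K\to V$ factors through $r\colon W_n\to V$. Hence the image of $\hh_{k-1}(K)$ is finite. Since cycles have compact support, $\hh_{k-1}(V)$ is the union of the images of the finite groups $\hh_{k-1}(W_n)$.
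\end{proof}

\begin{lemma}[Reduction Lemma]\label{lem:red}
There is a countable family $\mathcal C$ of classes with the following property. If $\Gamma$ is active at $\alpha$ with level $c$, then there are $\Gamma_*\in\mathcal C$ and $b<c$ such that
\begin{equation}\label{eq:red}
\max\{\val_\Gamma,b\}=\max\{\val_{\Gamma_*},b\}\quad\text{in a neighborhood of }\alpha.
\end{equation}
In particular, $\val_\Gamma$ and $\val_{\Gamma_*}$ have the same value and the same derivatives $D^+$ and $D_-$ at $\alpha$.
\end{lemma}

\begin{proof}
For each $N\in\mathcal N$, each admissible degree $k$ and all rational $\beta$, $a$ and $L>0$, we choose one cycle in every element of $\hh_{k-1}(N_\beta(a,L))$. By Lemma~\ref{lem:top}, this gives countably many cycles. Let $\mathcal C$ consist of the classes whose boundary is one of them. For given $N$ and $k$, only finitely many classes have a given boundary, so $\mathcal C$ is countable.

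Let $\Gamma$ be a class in $N$, active at $\alpha$ with level $c$. We choose $a\in\Q$ and $\e>0$ with
\[
H_\alpha[\partial\Gamma]<a-\e\qquad\text{and}\qquad b\coloneqq a+\e<c.
\]
Next we choose a rational $L>0$ with $|G|<L$ on $|\partial\Gamma|$, and a rational $\beta$ with $L|\beta-\alpha|<\e/2$. Then $\partial\Gamma$ is a cycle of $V\coloneqq N_\beta(a,L)$. So there is a chain $\tau$ in $V$ such that $\partial\Gamma-\partial\tau$ is one of the chosen cycles, and $\Gamma_*\coloneqq\Gamma-\tau$ belongs to $\mathcal C$. If $L|\alpha'-\alpha|<\e/2$, then $H_{\alpha'}<b$ on $V$. Since $|\sigma\pm\tau|\subset|\sigma|\cup V$ for every $k$-chain $\sigma$, we obtain \eqref{eq:red}. The last assertion follows because $(c-b)/t\to+\infty$ as $t\searrow0$, so that truncation at $b$ does not affect the Dini derivatives at $\alpha$.
\end{proof}

For $f=g$, the next lemma is a theorem of G.~C.~Young \cite{Young}. The classical argument applies to two functions as well.

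\begin{lemma}\label{lem:young}
Let $f,g\colon\R\to[-\infty,+\infty)$. There are at most countably many $\alpha$ with $f(\alpha)=g(\alpha)\in\R$ and $D^+f(\alpha)<D_-g(\alpha)$.
\end{lemma}

\begin{proof}
For each such $\alpha$ there are rationals $q$ and $r>0$ such that
\[
f(\alpha+t)<f(\alpha)+tq\quad\text{and}\quad g(\alpha-t)<g(\alpha)-tq\qquad\text{for }0<t<r.
\]
If two such points $\alpha$ and $\beta=\alpha+t$, with $0<t<r$, shared the pair $(q,r)$, we would have
\[
f(\beta)<f(\alpha)+tq=g(\alpha)+tq<g(\beta)=f(\beta).
\]
Hence the points associated with $(q,r)$ are at distance at least $r$ from each other, and they form a countable set.
\end{proof}

We also need the Denjoy--Young--Saks theorem \cite[Chapter~IX]{Saks}, in the following form. For an arbitrary $f\colon\R\to\R$, at almost every point
\begin{equation}\label{eq:DYS}
\text{either}\quad D_-f=D^+f\in\R,\qquad\text{or}\quad D_-f=-\infty\ \text{ and }\ D^+f=+\infty.
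\end{equation}
The idea of applying Denjoy's theorem to min-max values comes from \cite{JT}.

\begin{proof}[Proof of Theorem~\ref{thm:I}]
Let $E$ be the union of the sets given by Lemma~\ref{lem:young} for the pairs $(\val_\Gamma,\val_{\Gamma'})$ with $\Gamma,\Gamma'\in\mathcal C$. For $\alpha\notin E$ and $c\in\R$ we define
\[
g^-\coloneqq\sup_\Gamma D_-\val_\Gamma(\alpha),\qquad g^+\coloneqq\inf_\Gamma D^+\val_\Gamma(\alpha),
\]
where $\Gamma$ ranges over the elements of $\mathcal C$ with $\val_\Gamma(\alpha)=c$, and $\sup\emptyset=-\infty$, $\inf\emptyset=+\infty$. By the choice of $E$, we have $g^-\leq g^+$. We set $G_\alpha(c)\coloneqq\max\{g^-,\min\{0,g^+\}\}\in[g^-,g^+]$. Then \eqref{eq:I} follows from Lemma~\ref{lem:red}.

If $G_\alpha(c)=+\infty$, then $g^-=g^+=+\infty$. So some $\Gamma\in\mathcal C$ with $\val_\Gamma(\alpha)=c$ satisfies $D_-\val_\Gamma(\alpha)>-\infty$ and $D^+\val_\Gamma(\alpha)=+\infty$. Likewise, if $G_\alpha(c)=-\infty$, some such $\Gamma$ satisfies $D_-\val_\Gamma(\alpha)=-\infty$ and $D^+\val_\Gamma(\alpha)<+\infty$. In both cases \eqref{eq:DYS} fails at $\alpha$ for one of the countably many functions $\max\{\val_\Gamma,n\}$, with $\Gamma\in\mathcal C$ and $n\in\Z$. This happens only on a null set.
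\end{proof}

\section{Derivation of Theorem~\ref{thm:II}}\label{sec:II}

The idea is the following. If the tops of the chains $\sigma_i$ avoid the value $G_\alpha(c)$, we cut the chains where $G$ is close to that value. One of the two halves solves a new min-max problem with the same level, and its trade-offs lie strictly on one side of $G_\alpha(c)$. This is impossible, because Theorem~\ref{thm:I} applies to all classes at once.

We first record how a bound for $G$ on the top of the chains controls the value function.

\begin{lemma}\label{lem:slope}
Let $\Gamma$ be a class in $N$ with $\val_\Gamma(\alpha)=c\in\R$, and let $(\omega_i)\subset\Gamma$ satisfy $\limsup_iH_\alpha[\omega_i]\leq c$. Let $q\in\R$ and $V=N_\alpha(b,L)$ with $b<c$. If $G\leq q$ on every $|\omega_i|\setminus V$, then $D^+\val_\Gamma(\alpha)\leq q$. If $G\geq q$ on every $|\omega_i|\setminus V$, then $D_-\val_\Gamma(\alpha)\geq q$.
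\end{lemma}

\begin{proof}
In the first case, for $t>0$ we have
\[
H_{\alpha+t}[\omega_i]\leq\max\{H_\alpha[\omega_i]+tq,\ b+tL\}.
\]
Letting $i\to\infty$, we get $\val_\Gamma(\alpha+t)\leq c+tq$ for all small $t>0$. In the second case, the same argument gives $\val_\Gamma(\alpha-t)\leq c-tq$.
\end{proof}

The next lemma is the main step.

\begin{lemma}[Splitting Lemma]\label{lem:split}
Let $\Gamma$ be active at $\alpha$ with level $c$, let $(\sigma_i)$ be a tame minimizing sequence, and let $W=\bigcup_i|\sigma_i|$. Assume that there are real numbers $p<q$ and $a<c$ such that
\begin{equation}\label{eq:gap}
H_\alpha<a\quad\text{on }W\cap\{p<G<q\}.
\end{equation}
Then there is a class $\Gamma'$, active at $\alpha$ with level $c$, for which one of the following holds:
\begin{itemize}
\item[$(-)$] $D^+\val_{\Gamma'}(\alpha)\leq p$, and $W$ contains a point where $H_\alpha\geq c$ and $G\leq p$;
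\item[$(+)$] $D_-\val_{\Gamma'}(\alpha)\geq q$, and $W$ contains a point where $H_\alpha\geq c$ and $G\geq q$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $N$, $k$ and $Z$ be as in Definition~\ref{def:class}. After increasing $a<c$ and choosing $M$ large, the set $X\coloneqq W\cap N_\alpha(a,M)$ contains both $|\partial\Gamma|$ and $W\cap\{p<G<q\}$. By tameness, there is $V=N_\alpha(b,L)\supset X$, with $b<c$, such that $\hh_{k-1}(X)\to\hh_{k-1}(V)$ has finite image.

\emph{Step 1: cutting.} The open sets $\{G<q\}$ and $\{G>p\}$ cover $U$. Hence there is an iterate $S_i$ of the barycentric subdivision such that
\[
S_i\sigma_i=\sigma_i^-+\sigma_i^+,\qquad|\sigma_i^-|\subset|\sigma_i|\cap\{G<q\},\qquad|\sigma_i^+|\subset|\sigma_i|\cap\{G>p\}.
\]
We recall that $S_i$ is a chain map and that $\mathrm{id}-S_i=\partial P_i+P_i\partial$, where neither $S_i$ nor the chain homotopy $P_i$ enlarges supports \cite[proof of Proposition~2.21]{Hat}. In degree $-1$ we take $S_i=\mathrm{id}$ and $P_i=0$. From $\partial\sigma_i^-=S_i\partial\Gamma-\partial\sigma_i^+$ we deduce that
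\[
|\partial\sigma_i^-|\subset|\sigma_i^-|\cap\big(|\partial\Gamma|\cup|\sigma_i^+|\big)\subset X.
\]

\emph{Step 2: fixing the classes of the two halves.} The cycles $\partial\sigma_i^-$ represent only finitely many elements of $\hh_{k-1}(V)$. Along a subsequence, we therefore have $\partial\sigma_i^-=z+\partial\tau_i$, where $z$ is a fixed cycle in $X$ and the $\tau_i$ are chains in $V$. We set
\[
\omega_i^-\coloneqq\sigma_i^--\tau_i,\qquad\omega_i^+\coloneqq\sigma_i^++P_i\partial\Gamma+\tau_i.
\]
All the $\omega_i^-$ have boundary $z$, and $Z$ has finite index in the group of $k$-cycles of $N$. So, along a further subsequence, they belong to a single coset $\Gamma^-$ of $Z$. Since $Z$ contains the boundaries, we have
\[
\omega_i^-+\omega_i^+=\sigma_i-\partial P_i\sigma_i\in\Gamma.
\]
Thus the $\omega_i^+$ belong to the coset $\Gamma^+\coloneqq\Gamma-\Gamma^-$. Both $\partial\Gamma^-=z$ and $\partial\Gamma^+=\partial\Gamma-z$ are supported in $X$. Moreover, since $W\cap\{p<G<q\}\subset V$,
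\begin{equation}\label{eq:supp}
|\omega_i^-|\setminus V\subset|\sigma_i|\cap\{G\leq p\},\qquad|\omega_i^+|\setminus V\subset|\sigma_i|\cap\{G\geq q\}.
\end{equation}

\emph{Step 3: one half has level $c$.} By \eqref{eq:supp}, we have $\val_{\Gamma^\pm}(\alpha)\leq\limsup_iH_\alpha[\omega_i^\pm]\leq c$. On the other hand, the sum of any element of $\Gamma^-$ and any element of $\Gamma^+$ lies in $\Gamma$, so that
\[
c\leq\max\{\val_{\Gamma^-}(\alpha),\val_{\Gamma^+}(\alpha)\}.
\]
Hence one of the two classes has value $c$ at $\alpha$, and we call it $\Gamma'$. It is active, because its boundary lies in $X$. Suppose that $\Gamma'=\Gamma^-$. Lemma~\ref{lem:slope} and \eqref{eq:supp} give $D^+\val_{\Gamma'}(\alpha)\leq p$. Furthermore $H_\alpha[\omega_i^-]\geq c>b$, so this maximum is attained outside $V$, at a point of $W\cap\{G\leq p\}$. This proves $(-)$. If $\Gamma'=\Gamma^+$, we obtain $(+)$ in the same way.
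\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:II}]
Let $g\coloneqq G_\alpha(c)$, and suppose that the points $u_i$ do not exist. Then, along a subsequence, the sets $(H_\alpha,G)(|\sigma_i|)$ avoid a fixed neighborhood of $(c,g)$ in the metrizable space $\R\times[-\infty,+\infty]$. Since $H_\alpha[\sigma_i]\to c$, after discarding finitely many terms we find $a<c$ and an interval $J$, which is a neighborhood of $g$ in $[-\infty,+\infty]$, such that
\begin{equation}\label{eq:avoid}
H_\alpha<a\quad\text{on }|\sigma_i|\cap\{G\in J\}\text{ for every }i.
\end{equation}
The subsequence is still tame. We choose real numbers $p<q$ in $J$, with $p<g<q$ if $g$ is finite, and we apply Lemma~\ref{lem:split}. By Theorem~\ref{thm:I}, the resulting class satisfies
\[
D_-\val_{\Gamma'}(\alpha)\leq g\leq D^+\val_{\Gamma'}(\alpha).
\]
If $g$ is finite, this excludes both $(-)$ and $(+)$. If $g=+\infty$, it excludes $(-)$, while $(+)$ contradicts \eqref{eq:avoid} because $[q,+\infty]\subset J$. The case $g=-\infty$ is symmetric.
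\end{proof}

We close the section with criteria for tameness, and with an example showing that it cannot be omitted.

\begin{proposition}\label{prop:tame}
With the notation of Definition~\ref{def:tame}, the sequence is tame in each of these cases:
\begin{enumerate}
\item $k=0$;
\item each set $W\cap N_\alpha(a,M)$ with $a<c$ lies in a compact subset of $N$;
\item $N=U$ is a separable reflexive Banach space, $G$ is bounded on bounded sets, the sets $U_\alpha(a,M)$ are bounded, and $H_\alpha=\Phi+\Psi$, with $\Phi$ convex and continuous and $\Psi$ sequentially weakly continuous.
\end{enumerate}
\end{proposition}

\begin{proof}
Case (1) is clear, as $\hh_{-1}$ is finite. For the other cases, fix $a<b<c$ and $M>0$. In case (2), the closure of $W\cap N_\alpha(a,M)$ is a compact subset of $N_\alpha(b,M+1)$, and Lemma~\ref{lem:top} applies.

In case (3), let $B$ be an open ball containing $U_\alpha(a,M)$, and choose $L\geq M$ with $|G|<L$ on $B$. The weak topology of $\overline B$ is compact and metrizable. So we can cover $\overline B$ by finitely many convex weakly open sets $O_j$, each meeting $\overline B$, such that the oscillation of $\Psi$ on $O_j\cap\overline B$ is less than $b-a$. The sets
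\[
C_j\coloneqq\Big\{u\in B\cap O_j:\ \Phi(u)+\inf_{O_j\cap\overline B}\Psi<a\Big\}
\]
are convex and open, and $U_\alpha(a,M)\subset\bigcup_jC_j\subset U_\alpha(b,L)$. We conclude by Lemma~\ref{lem:top}.
\end{proof}

\begin{proposition}\label{prop:wild}
There are bounded continuous $F,G\colon\R^2\to\R$ and a class of degree one, active with level $0$ at every $\alpha\in[1,2]$, with the following property. For each such $\alpha$ and each $j\in\{1,2\}$, there is a minimizing sequence $(\sigma_i)$ such that $|G(u_i)|\to j$ whenever $u_i\in|\sigma_i|$ and $H_\alpha(u_i)\to0$.
\end{proposition}

\begin{proof}
Let $(a_n,g_n)_{n\in\Z}$ enumerate $(\Q\cap[1,2])\times\{1,2\}$. Let $a,g\colon\R\to[1,2]$ be continuous and equal to $a_n,g_n$ on $[n-\frac13,n+\frac13]$. We define
\[
s(x)=\max\{-1,\min\{1,x\}\},\quad\psi(x)=\min\{1,\big||x|-1\big|\},\quad\chi(x)=\max\{0,\min\{1,2-|x|\}\},
\]
and
\[
G(x,y)=g(y)s(x),\qquad H_\alpha(x,y)=(\alpha-a(y))G(x,y)-3\psi(x)+15\chi(x)\dist(y,\Z).
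\]
Let $\alpha\in[1,2]$. Then $H_\alpha\leq-1$ on the lines $\{x=\pm2\}$. Any path from $(-2,0)$ to $(2,0)$ has a subpath that crosses the strip $\{|x|\leq1\}$ from side to side. If $\dist(y,\Z)\geq\frac13$ at some point of the subpath, then $H_\alpha\geq-2-3+5=0$ there. Otherwise the subpath stays in one band $\{|y-n|<\frac13\}$, and $H_\alpha\geq g_n|\alpha-a_n|\geq0$ at one of its ends. So the level is at least $0$.

On the polygonal path through $(-2,n)$ and $(2,n)$ we have $H_\alpha\leq2|\alpha-a_n|$. Choosing indices with $a_n\to\alpha$ and $g_n=j$, we obtain a minimizing sequence of level $0$. Along it, $H_\alpha\to0$ forces $|x|\to1$, and hence $|G|\to j$.
\end{proof}

\section{Min-max Invariance Principle for multi-regularization}\label{sec:multi}

In this section $G=(G_1,\dots,G_m)\colon U\to\R^m$ and $H_\alpha=F+\alpha\cdot G$ with $\alpha\in\R^m$. Definition~\ref{def:class} is unchanged. Let $(\sigma_i)$ be a minimizing sequence of level $c$ that is \emph{$G$-bounded}, meaning that $G$ is bounded on $\bigcup_i|\sigma_i|$. Its \emph{trade-off set} is the nonempty compact set of all limits of $G(u_j)$, where $u_j\in|\sigma_{i_j}|$, $i_j\to\infty$ and $H_\alpha(u_j)\to c$.

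\begin{theorem}\label{thm:multi}
For every $\alpha\in\R^m$ outside a countable union of Lipschitz hypersurfaces, the following holds. If two $G$-bounded minimizing sequences, of any two active classes, have the same level, then the convex hulls of their trade-off sets intersect.
\end{theorem}

\begin{proof}
Suppose that the conclusion fails at $\alpha$ for classes $\Gamma,\Gamma'$ of level $c$ and sequences $(\sigma_i),(\sigma_i')$. Separating the two compact convex hulls, we find $e\in\Q^m\setminus\{0\}$, $q\in\Q$, $\theta>0$ and $b<c$ such that, for large $i$,
\[
e\cdot G<q-2\theta\ \text{ on }|\sigma_i|\cap\{H_\alpha\geq b\},\qquad e\cdot G>q+2\theta\ \text{ on }|\sigma'_i|\cap\{H_\alpha\geq b\}.
\]
As $G$ is bounded on the supports, these inequalities persist, with $\theta$ in place of $2\theta$, for all vectors $d$ close to $e$. The estimate in the proof of Lemma~\ref{lem:slope} then gives a rational $r\in(0,|e|/2)$ such that
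\begin{equation}\label{eq:cone}
\val_\Gamma(\alpha+td)<\val_\Gamma(\alpha)+tq,\qquad\val_{\Gamma'}(\alpha-td)<\val_{\Gamma'}(\alpha)-tq
\end{equation}
whenever $0<t<r$ and $|d-e|<r$. Lemma~\ref{lem:red} holds with the same proof, using $\beta\in\Q^m$. So, after decreasing $r$, we may assume that $\Gamma,\Gamma'\in\mathcal C$.

There are countably many tuples $(\Gamma,\Gamma',e,q,r)$. Fix one, and let $A$ be the set of all $\alpha$ that satisfy \eqref{eq:cone} and $\val_\Gamma(\alpha)=\val_{\Gamma'}(\alpha)\in\R$. As in Lemma~\ref{lem:young}, no two points of $A$ differ by $td$ with $0<t<r$ and $|d-e|<r$. Hence, in a subset of $A$ of diameter less than $r|e|/2$, no difference of two points lies in the open cone $\{td:t>0,\ |d-e|<r\}$. Such a subset is contained in a Lipschitz graph over $e^\perp$, and countably many of them cover $A$.
\end{proof}

For global minimization, hypersurfaces can already replace the null set of \cite[Theorem~4.1]{FKS}, by combining \cite[Section~6.1]{FKS} with Zaj\'\i\v cek's theorem on convex functions \cite{Zaj}. In higher degree, the convex hulls cannot be removed, even for almost every $\alpha$. Thus Theorem~\ref{thm:II} is specific to a single regularizer.

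\begin{proposition}\label{prop:two}
There are a compact rectangle $U$, continuous maps $F\colon U\to\R$ and $G\colon U\to\R^2$, and a class of degree one with the following property. At every $\alpha\in[0,1]^2$ the class is active, and it has two constant minimizing sequences with disjoint trade-off sets.
\end{proposition}

\begin{proof}
Let $K$ be the middle-thirds Cantor set. Following the construction of Lebesgue's space-filling curve, for $s=\sum_{n\geq1}2d_n3^{-n}$ with $d_n\in\{0,1\}$ we put
\[
\varphi(s)\coloneqq\Big(\sum_{n\geq1}d_{2n}2^{-n},\ \sum_{n\geq1}d_{2n+1}2^{-n}\Big).
\]
Since $d_1$ is not used, each point of $[0,1]^2$ has at least two preimages in $K$. The map is H\"older continuous with exponent $\gamma=\log2/\log9$. We extend it to a $\gamma$-H\"older map on $[0,1]$, with constant $C$, and we set $B(s)\coloneqq2C(36\dist(s,K))^\gamma$.

A compact interval $I\subset[0,1]$ of length $\ell>0$ contains a triadic interval of length at least $\ell/6$. The midpoint of the latter is at distance at least $\ell/36$ from $K$. Therefore, for every compact interval $I\subset[0,1]$,
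\begin{equation}\label{eq:barrier}
\max_IB\geq2\diam\varphi(I).
\end{equation}
On $U=[0,1]\times[-1,2\pi+1]$ we define, with $e(\theta)=(\cos\theta,\sin\theta)$,
\[
G(s,\theta)=(1+s)e(\theta),\qquad H_\alpha(s,\theta)=(\alpha-\varphi(s))\cdot G(s,\theta)+B(s)-\Lambda\dist(\theta,[0,2\pi]).
\]
We take $\Lambda>0$ so large that $H_\alpha\leq-1$ on the sides $\{\theta=-1\}$ and $\{\theta=2\pi+1\}$ for all $\alpha\in[0,1]^2$.

Fix such an $\alpha$. Any path from $(0,-1)$ to $(0,2\pi+1)$ has a subpath on which the range of $\theta$ is exactly $[0,2\pi]$. Let $I$ be the range of $s$ on the subpath, and let $\delta\coloneqq\diam\varphi(I)$. Suppose first that $|\alpha-\varphi(s_0)|\geq\delta$ for some $s_0\in I$. We pick a point $(s,\theta)$ of the subpath with $(\alpha-\varphi(s_0))\cdot e(\theta)=|\alpha-\varphi(s_0)|$. There $(\alpha-\varphi(s))\cdot e(\theta)\geq0$, so $H_\alpha\geq0$. Otherwise $|\alpha-\varphi|<\delta$ on $I$. Then $H_\alpha\geq B-2\delta$ on the subpath, and \eqref{eq:barrier} again gives a point where $H_\alpha\geq0$. Hence the level is at least $0$.

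Finally, let $s\in K$ satisfy $\varphi(s)=\alpha$. On the polygonal path through $(s,-1)$ and $(s,2\pi+1)$, the maximum of $H_\alpha$ is $0$, and it is attained exactly on $\{s\}\times[0,2\pi]$. So this path is optimal, and its trade-off set is the circle of radius $1+s$ about the origin. Two different preimages of $\alpha$ give disjoint circles.
\end{proof}

\section{Trade-off Invariance Principle for local minimizers and critical points}\label{sec:crit}

In \cite[Theorem~5.1]{FKS}, the Principle is extended to critical points, and hence to local minimizers, for $C^1$ functionals that satisfy a {\L}ojasiewicz inequality. The points are required to lie in a compact set. For local minimizers none of these assumptions is needed on a second countable space, and we can also treat sequences.

We call $(u_i)$ \emph{locally minimizing at level $c\in\R$} if it converges to a point that has a neighborhood $O$ with $\lim_iH_\alpha(u_i)=\inf_OH_\alpha=c$.

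\begin{theorem}\label{thm:local}
Let $U$ be a second countable topological space, and let $F,G\colon U\to\R$ be arbitrary. For all but countably many $\alpha$, the functional $G$ has a limit in $[-\infty,+\infty]$ along every locally minimizing sequence, and this limit depends only on the level. In particular, local minimizers with the same value of $H_\alpha$ have the same value of $G$.
\end{theorem}

\begin{proof}
We use setting (A), with $\mathcal N$ a countable base of the given topology that contains $U$. Let $u_i\to u$ be locally minimizing at level $c$, and choose $N\in\mathcal N$ with $u\in N\subset O$. Then $u_i\in N$ for large $i$, and so $\inf_NH_\alpha=c$. For $\alpha\notin E$, Theorem~\ref{thm:II} gives $G(u_i)\to G_\alpha(c)$.
\end{proof}

We turn to saddle points. Let $f$ be a $C^1$ functional on a Banach space. We call an isolated critical point $u$, with $f(u)=c$, \emph{essential} if $f$ satisfies the Palais--Smale condition on a closed ball around $u$ and one of the critical groups
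\[
h_k\big(\{f\leq c\},\{f\leq c\}\setminus\{u\}\big),\qquad k\geq0,
\]
is nonzero. Here $h_k$ is relative singular homology over $\KK$. Nondegenerate critical points of finite Morse index of $C^2$ functionals on Hilbert spaces are essential \cite{Chang}, but an essential point may also be infinitely degenerate.

\begin{theorem}\label{thm:crit}
Let $U$ be a separable Banach space and $F,G\in C^1(U)$. For all but countably many $\alpha$, the following holds. If each of $u_1,u_2$ is a local minimizer or an essential critical point of $H_\alpha$, and $H_\alpha(u_1)=H_\alpha(u_2)$, then $G(u_1)=G(u_2)$.
\end{theorem}

We need a local form of the classical second deformation lemma \cite{Chang}, whose proof we include.

\begin{lemma}\label{lem:retr}
Let $u$ be an essential critical point of $f$, with $f(u)=c$. There are an open neighborhood $O$ of $u$ and a continuous map $\rho\colon O\to\{f\leq c\}$ that is the identity on $O\cap\{f\leq c\}$.
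\end{lemma}

\begin{proof}
Let $B_r$ be the open ball of radius $r$ around $u$. For $R$ small, the Palais--Smale condition gives
\[
\mu(r)\coloneqq\tfrac12\inf\{\|\nabla f(v)\|:r\leq\|v-u\|\leq R\}>0\qquad\text{for }0<r<R.
\]
We take a locally Lipschitz field $Y$ on $B_R\setminus\{u\}$ with $\|Y\|\leq1$ and $\langle\nabla f,Y\rangle\geq\frac12\|\nabla f\|$, and we follow the flow of $-Y$. For $0<r\leq R/4$ we set $O_r\coloneqq B_r\cap\{f<c+r\mu(r)\}$. Crossing $B_{2r}\setminus B_r$ lowers $f$ by at least $r\mu(r)$. Hence an orbit that starts in $O_r$ stays in $B_{2r}$ as long as $f\geq c$.

For $v\in O\coloneqq O_{R/4}$, we put $\rho(v)=v$ if $f(v)\leq c$. Otherwise, $\rho(v)$ is the point where the orbit of $v$ meets $\{f=c\}$, and $\rho(v)=u$ if there is no such point. Then $\rho(O\cap O_r)\subset B_{2r}$, so $\rho$ is continuous at $u$. Where $\rho(v)\neq u$, the entrance time into $\{f\leq c\}$ is continuous, because $f$ strictly decreases along orbits. So $\rho$ is continuous there as well.

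It remains to consider $v\neq u$ with $\rho(v)=u$. The orbit of $v$ comes arbitrarily close to $u$. Otherwise it would stay in a closed annulus inside $B_R\setminus\{u\}$, it would exist for all positive times, and $f$ would tend to $-\infty$ along it. So, for each $r$, the orbit enters the open set $O\cap O_r\cap\{f>c\}$. The same is true for all $v'$ near $v$, and then $\rho(v')\in B_{2r}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:crit}]
We use setting (B), with $\mathcal N$ consisting of $U$ and a countable base of open balls. Let $\alpha\notin E$ and $f\coloneqq H_\alpha$. Let $u$ be a point as in the statement, with $f(u)=c$. It suffices to prove that $G(u)=G_\alpha(c)$. If $u$ is a local minimizer, this is Theorem~\ref{thm:II} in degree zero.

Let $u$ be essential, with a nonzero critical group in degree $k$. Let $O$ and $\rho$ be as in Lemma~\ref{lem:retr}, and let $N\in\mathcal N$ be any ball with $u\in N\subset O$. If $k=0$, then $\{u\}$ is a path component of $\{f\leq c\}$. Hence $N\cap\{f\leq c\}\subset\rho(N)=\{u\}$, and $u$ is a local minimizer.

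Let $k\geq1$. By excision, a nonzero element of the critical group is represented by a chain $\sigma$ in $N\cap\{f\leq c\}$ with $u\notin|\partial\sigma|$. We push the compact set $|\partial\sigma|$ for a short time along the flow used in Lemma~\ref{lem:retr}, and we add the resulting prism to $\sigma$. The prism lies in $(N\cap\{f\leq c\})\setminus\{u\}$. So we may assume that $f<c$ on $|\partial\sigma|$.

Let $\Gamma$ be the class of all $k$-chains in $N$ with boundary $\partial\sigma$. Suppose that some $\tau\in\Gamma$ lies in $\{f<c\}$. As $N$ is convex, $\sigma-\tau=\partial\omega$ for a chain $\omega$ in $N$. Applying $\rho$, we get $\sigma-\tau=\partial(\rho_\#\omega)$ in $\{f\leq c\}$. Since $u\notin|\tau|$, the chain $\sigma$ is then trivial in the critical group, a contradiction.

Therefore $\Gamma$ is active with level $c$, and the constant sequence $\sigma$ is minimizing. It is tame by Proposition~\ref{prop:tame}(2). Theorem~\ref{thm:II} and the compactness of $|\sigma|$ give $G_\alpha(c)\in G(|\sigma|)\subset G(N)$. Since $N$ can be arbitrarily small, $G_\alpha(c)=G(u)$.
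\end{proof}

\begin{remark}
Unlike \cite[Theorem~5.1]{FKS}, Theorem~\ref{thm:crit} says nothing about critical points with trivial critical groups. Without a {\L}ojasiewicz inequality this is unavoidable, even for isolated critical points of smooth functions. Let $\psi\in C^\infty(\R)$ be such that $\psi'\leq0$ vanishes exactly on the Cantor set $K$, so that $\psi$ is strictly decreasing. On $\R^3$, with $w\coloneqq y-\psi(x)$, consider
\[
H_\alpha(x,y,p)=w+xw^2+p(\alpha-y).
\]
Its gradient is $\big(w^2-\psi'(x)(1+2xw),\ 1+2xw-p,\ \alpha-y\big)$. For $x_0\in K$ and $\alpha=\psi(x_0)$, the point $(x_0,\alpha,1)$ is critical, with $H_\alpha=0$ and $G=1$. It is isolated, because nearby the first component vanishes only if $w=0$. Now modify $F$ and $G$ smoothly in $\{x<-1\}$ so that, near $(-2,0,0)$, $G=0$ and $F$ is the squared distance from that point. This creates a local minimizer with $H_\alpha=0$ and $G=0$. Invariance then fails for every $\alpha$ in the uncountable set $\psi(K)$.
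\end{remark}

\section{Consequences and applications}\label{sec:appl}

\subsection{Palais--Smale sequences with prescribed trade-off}
We use the quantitative deformation lemma \cite[Lemma~2.3]{Wil}. Let $f\in C^1(U)$, $S\subset U$ and $\e,\delta>0$. Assume that $\|\nabla f(v)\|\geq8\e/\delta$ whenever $|f(v)-c|\leq2\e$ and $\dist(v,S)\leq2\delta$. Then there is a continuous map $\eta\colon U\to U$ that fixes every point of $\{f<c-2\e\}$ and satisfies
\[
\|\eta(v)-v\|\leq\delta,\qquad f(\eta(v))\leq f(v),\qquad\eta(S\cap\{f\leq c+\e\})\subset\{f\leq c-\e\}.
\]

\begin{proof}[Proof of Corollary~\ref{cor:PS}]
The hypotheses imply that $G$ is bounded on balls and that the sets $U_\alpha(a,M)$ are bounded. So every minimizing sequence of $\Gamma$ is tame, by Proposition~\ref{prop:tame}(3). Moreover, any sequence $(v_i)$ with the four stated limits is bounded.

Let $g\coloneqq G_\alpha(c)$, and suppose that no such sequence exists. Then there is $r\in(0,1)$ such that, along a subsequence,
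\[
\|\nabla H_\alpha(v)\|\geq r\quad\text{whenever}\quad\dist(v,|\sigma_i|)\leq r,\quad|H_\alpha(v)-c|\leq r,\quad|G(v)-g|\leq r.
\]
The set $A\coloneqq\{H_\alpha<c+1,\ |G-g|\leq r\}$ is bounded. We choose $\delta\in(0,r/2)$ such that $|G(u)-G(v)|<r/4$ for $u\in A$ and $\|u-v\|\leq2\delta$. Then we choose $\e>0$ with $8\e/\delta\leq r$, $2\e\leq r$ and $c-2\e>H_\alpha[\partial\Gamma]$.

For large $i$ we have $H_\alpha[\sigma_i]\leq c+\e$. The deformation lemma then applies to the compact set
\[
S_i\coloneqq|\sigma_i|\cap\{|G-g|\leq r/2\}\subset A,
\]
and gives a map $\eta_i$. The chain $(\eta_i)_\#\sigma_i$ has boundary $\partial\Gamma$, so it belongs to $\Gamma$, because $U$ is contractible. These chains form a minimizing sequence.

Let $u\in|\sigma_i|$ satisfy $|G(\eta_i(u))-g|\leq r/4$. Then $\eta_i(u)\in A$, so $|G(u)-g|\leq r/2$ by the choice of $\delta$. Hence $u\in S_i$ and $H_\alpha(\eta_i(u))\leq c-\e$. This contradicts Theorem~\ref{thm:II} for the deformed sequence.
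\end{proof}

By Theorem~\ref{thm:I}, the finiteness of $G_\alpha(c)$ holds for almost every $\alpha$, at all levels at once. In the setting of the corollary, it also holds at every $\alpha\notin E$ in the interior of $\{\beta:\inf_UH_\beta>-\infty\}$. Indeed, the identity $\pm tG=H_{\alpha\pm t}-H_\alpha$ shows that $G$ is then bounded on the sublevel sets of $H_\alpha$, and Theorem~\ref{thm:II} applies.

\subsection{Semilinear elliptic equations}
Let $\Omega\subset\R^n$ be bounded and open, with $n\geq3$. Let $f\colon\R\to\R$ be continuous, with $f(t)=o(t)$ as $t\to0$ and $|f(t)|\leq C(1+|t|^{p-1})$ for some $2<p<2n/(n-2)$. On $U=W_0^{1,2}(\Omega)$ we consider
\[
F(u)=-\int_\Omega\int_0^{u(x)}f(t)\,\mathrm dt\,\mathrm dx,\qquad G(u)=\frac12\int_\Omega|Du|^2\,\mathrm dx.
\]
Assume that $H_{\alpha_0}(v)<0$ for some $\alpha_0>0$ and $v\in U$. Then the class $\Gamma$ of the paths from $0$ to $v$ is active at every $\alpha\in(0,\alpha_0)$. Its value function is non-decreasing, hence differentiable almost everywhere. By Rellich's theorem, $F$ is sequentially weakly continuous, and bounded Palais--Smale sequences of $H_\alpha$ are precompact. At every point of differentiability $\alpha\in(0,\alpha_0)\setminus E$, Corollary~\ref{cor:PS} therefore gives a weak solution $u\in W_0^{1,2}(\Omega)$ of $-\alpha\Delta u=f(u)$ with
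\[
H_\alpha(u)=\val_\Gamma(\alpha)\qquad\text{and}\qquad\frac12\int_\Omega|Du|^2\,\mathrm dx=\val_\Gamma'(\alpha).
\]
Moreover, every minimizing sequence of paths accumulates at a solution with these two properties. In this situation, the upper bound for the Dirichlet energy given by the monotonicity trick becomes an identity, with no assumption of uniqueness or nondegeneracy.

\end{document}
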